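# Planning to Be Stuck: Discounted Bayesian Exploration Localizes in Random Tree Mazes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Does an agent that maximizes discounted information gain keep learning quickly in a large world? We prove that it does not in bounded-degree tree mazes of polynomial growth, when the success probabilities of the moves are drawn independently from the agent's own Beta prior. For every fixed discount factor, the expected gain of the exactly optimal agent in $T$ steps is polylogarithmic. In a half-infinite corridor it is asymptotic to $\frac{5}{12}\sigma^{-2}\log^3T$, with $\sigma$ explicit. Yet if the maze is infinite and moves take finite expected time, walking straight ahead gains a linear amount.

## 1 Introduction

A curious agent is released into a world much larger than it can visit. If its life span is known, Sun, Gomez and Schmidhuber [1] give the policy that maximizes its expected information gain. For an unbounded life they discount the gain, and they approximate the resulting optimal policy by dynamic programming (DP). The discount is meant as a technical device, and the goal is still to accumulate knowledge quickly. This leaves a basic question:

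> *Does the optimal discounted explorer, left to run, learn nearly as much as it could?*

We show that it can learn exponentially less, in typical environments drawn from its own prior. The environments are *mazes*: known trees of bounded degree, in which each move succeeds with an unknown probability and otherwise leaves the agent in place. The probabilities are independent with law $\mathrm{Beta}(a,b)$. If the maze is infinite and $a>1$, following any ray gains $\Theta(T)$ nats in $T$ steps.

Now fix any discount $\gamma\in(0,1)$. The following hold both for the exactly optimal agent and for its DP approximation.

- In every maze of polynomial growth, the expected gain is polylogarithmic in $T$ (Theorem 1).
- In the corridor $\{0,1,2,\dots\}$, the expected gain is asymptotic to
$$\frac{5}{12\sigma^2}\log^3T,\qquad \sigma^2=2\operatorname{Var}\log\Big(2\gamma+\frac{1-\gamma}{p}\Big),\quad p\sim\mathrm{Beta}(a,b).$$
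The explored range has order $\log^2T$, the same order as for random actions (Theorem 2).

Both statements also hold, with a different $\sigma$, for power-law count bonuses and for rewards based on posterior variance. The discount alone is not the cause. In an infinite maze with $a>1$, the same DP agent with an exponentially decaying bonus gains $\Omega(\sqrt{T/\log T})$ nats (Theorem 3).

The mechanism is a balance law. Once an edge has been crossed often, the crossing counts of the adjacent edges stand in explicit ratios to its own. Along a path these ratios multiply to the exponential of a random walk. The agent can climb this random potential only after spending exponentially long in the valley behind it.

Section 2 sets up the model. Section 3 proves the balance law, and Section 4 derives localization from it. Section 5 treats the exponential bonus. Earlier work is discussed in Section 6, and Section 7 concludes.

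## 2 Preliminaries

### 2.1 Mazes

**Assumption I.** The states are the vertices of a known tree, finite or infinite, with at least one edge and degrees at most $\Delta$, where $\Delta\ge2$. The agent starts at the root. At state $x$ there is one action $xy$ for each neighbour $y$. It leads to $y$ with probability $p_{xy}$ and otherwise stays at $x$. The $p_{xy}$, over all ordered pairs, are independent with law $\mathrm{Beta}(a,b)$, where $a,b>0$. This law is also the agent's prior.

Probabilities and expectations include the draw of the environment. We draw in advance, for each action, its success probability and the infinite sequence of its outcomes. We call these the *data* of the action.

A belief $\alpha$ assigns to each action a pair $(A,B)$, equal to $(a,b)$ plus its numbers of successes and failures. We write $n=A+B$.

Let $F_{xy}=F_{yx}$ be the number of times so far that the edge $\{x,y\}$ has been crossed away from the root. Crossings of an edge alternate in direction, so each of its two actions has succeeded $F_{xy}$ or $F_{xy}-1$ times.

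### 2.2 Information Gain and Other Rewards

By [1, Section 4.3], the expected information gain of playing an action is
$$g(A,B)=\frac{f(A)+f(B)-f(n)}{n},\qquad f(x)=x\,[\psi(x+1)-\log x],$$
where $\psi$ is the digamma function. The function $f$ is strictly concave and increases from $0$ to $\frac12$ [2]. Hence the numerator is positive and increasing in $A$ and $B$. The standard bound $\log x-\psi(x)<\frac1{2x}+\frac1{12x^2}$ gives $f(x)>\frac12-\frac1{12x}$. Therefore
$$c\le 2n\,g(A,B)\le1,\qquad 2n\,g(A,B)=1+O\big(1/\min(A,B)\big).\tag{1}$$

Let $g(h_T)$ be the KL divergence of the posterior after $T$ steps from the prior. Let $G_T$ be the sum of $g(A,B)$ over the first $T$ plays. Information gain is additive in expectation [1, Eq. 2], so every policy satisfies
$$\mathbb E\,g(h_T)=\mathbb E\,G_T.$$

We always measure learning by this quantity, but the agent may be driven by a more general reward.

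**Assumption II.** For some $\mu\ge0$ and $\nu>0$, the reward for playing an action is
$$r(A,B)=\omega(A,B)\,\Big(\frac{AB}{n^2}\Big)^{\mu}n^{-\nu},$$
where $c\le\omega\le C$ and $|\omega-1|\le C/\min(A,B)$.

Scaling a reward does not change behaviour, so by (1) information gain is the case $\mu=0$, $\nu=1$. The count bonuses $n^{-\nu}$ have $\mu=0$. The posterior variance has $\mu=\nu=1$, and the posterior standard deviation has $\mu=\nu=\frac12$. In all cases
$$c\,n^{-\mu-\nu}\le r\le C\,n^{-\nu}.\tag{2}$$

Fix $\gamma\in(0,1)$. Throughout, the positive constants $c,C$ and the implied constants may depend on $a,b,\gamma,\Delta$ and $r$.

Let $\alpha^+$ and $\alpha^-$ be the beliefs after a success and a failure of $xy$. The *optimal agent* acts greedily with respect to the bounded solution of
$$q_\alpha(xy)=r(A,B)+\gamma\frac An\,v_{\alpha^+}(y)+\gamma\frac Bn\,v_{\alpha^-}(x),\qquad v_\alpha(x)=\max_yq_\alpha(xy).\tag{3}$$
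The *DP agent* replaces $\alpha^\pm$ by $\alpha$ in (3), solves the equation afresh at each step, and acts greedily. For information gain these are Eq. 5 and Eq. 6 of [1]. Ties may be broken using the history and independent randomness.

We write $v$ for the value function of the agent under discussion. It is the best expected discounted reward over all policies, with evolving or frozen beliefs respectively, and $v\le C$.

### 2.3 Non-triviality of Localization

**Proposition 1.** *Under Assumption I, if the maze is infinite and $a>1$, the maximum of $\mathbb E\,g(h_T)$ over policies is $\Theta(T)$. Following a fixed ray attains this order.*

*Proof.* Along a ray, the times needed to cross successive edges are i.i.d. with mean $\mathbb E[1/p]<\infty$. The first play of each action adds $g(a,b)>0$ to $G_T$. This gives the lower bound, and (1) gives the upper bound. ∎

So fast learning needs no planning here. The usual explanations for poor exploration are also absent: the prior is correct, every move can be undone, the prior favours no direction, and the reward of every action tends to zero with use.

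## 3 The Balance Between Adjacent Edges

Assumptions I and II are in force throughout Sections 3 and 4. Statements apply to both agents unless one is named. In this section we show that $F_{xy'}/F_{xy}$ is determined by the four actions on these two edges, once the counts are large.

### 3.1 The Value of Shuttling

For an action $xy$ with success probability $p$, define
$$\beta_{xy}=\frac{\gamma p}{1-\gamma+\gamma p}\le\gamma,\qquad \kappa_{xy}=\frac{p^{\mu+\nu}(1-p)^\mu}{1-\gamma+\gamma p},\qquad S_{xy}=\frac{\kappa_{xy}+\beta_{xy}\kappa_{yx}}{1-\beta_{xy}\beta_{yx}}.$$
Here $\beta_{xy}$ is the expected discount incurred in getting from $x$ to $y$. For large counts, $S_{xy}F_{xy}^{-\nu}$ approximates the value at $x$ of shuttling across the edge forever. We have
$$S_{xy}=\kappa_{xy}+\beta_{xy}S_{yx},\qquad p^{\mu+\nu}(1-p)^\mu\le S_{xy}\le(1-\gamma)^{-2}.\tag{4}$$

### 3.2 Properties of the Curiosity Value

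Let $\ell$ be a sufficiently large integer, called the *scale*. Put $m=\ell^2$ and $\delta=\gamma^m$. We write $X\preceq Y$ for $X\le(1+O(\delta))Y$, and $X\approx Y$ when this holds in both directions.

An action is *regular* if its data satisfy two conditions:

- $e^{-\ell^3}\le p\le1-e^{-\ell^3}$;
- $|A/n-p|\le e^{-2\ell^3}$ whenever $n\ge e^{\ell^4}$.

The tails of the Beta law and Hoeffding's inequality give
$$\mathbb P(\text{a given action is not regular})\le e^{-c\ell^3}.\tag{5}$$

A regular action is *settled* once $n\ge e^{\ell^4}$. From then on
$$A/n\approx p,\qquad B/n\approx1-p,\qquad\min(A,B)\ge\sqrt n.$$

Let $\mathcal N(x)$ be the set of actions available at states within distance $m$ of $x$. It has at most $\Delta^{m+2}$ elements.

**Lemma 1.** *Let $y_0y_1,\dots,y_{j-1}y_j$ be distinct regular actions, with $j\le2m$. Suppose that at some time $v:=v_\alpha(y_0)\le e^{-\ell^6}$. Then each of these actions is settled and has $\min(A,B)\ge v^{-c}$.*

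*Proof.* Suppose the first $i-1$ actions are settled, and let $r_i$ be the current reward of the $i$-th. Trying the actions in order shows that
$$v\ge(\gamma e^{-\ell^3}/2)^{2m}\,r_i\ge v^{1/2}r_i.$$
By (2), the $i$-th action has $n\ge v^{-c}\ge e^{\ell^4}$. It is therefore settled, and $\min(A,B)\ge\sqrt n$. The claim follows by induction. ∎

In particular, suppose that all actions in $\mathcal N(x)$ are regular and that the value at $x$, or at a neighbour of $x$, is at most $e^{-\ell^6}$. Then the conclusion holds for every action in $\mathcal N(x)$.

For adjacent $y,z$, let $\bar v_\alpha(y;z)$ be the best value at $y$ among policies that never play $yz$. It is at most $v_\alpha(y)$. It depends only on the beliefs about the component of $y$ in the tree with the edge $\{y,z\}$ removed.

For the DP agent,
$$\text{if an action other than }yz\text{ is optimal at }y,\text{ then }v_\alpha(y)=\bar v_\alpha(y;z),\tag{6}$$
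because a stationary greedy policy that picks this action never plays $yz$. The optimal agent may plan to return to $y$ and change its mind. The next lemma shows that this option is worth little.

**Lemma 2.** *Consider the optimal agent at a time when its belief is $\alpha$ and all of $\mathcal N(x)$ is settled. Let $y$ be $x$ or a neighbour of $x$.*

*a) Let $\alpha'$ arise from $\alpha$ by at most $m$ observations on actions in $\mathcal N(x)$. The values at $y$ of any one policy under $\alpha$ and under $\alpha'$ differ by at most $\delta v_\alpha(y)$.*

*b) If an action other than $yz$ is optimal at $y$, then $v_\alpha(y)\approx\bar v_\alpha(y;z)$.*

*Proof.* Write $v=v_\alpha(y)$.

a) Let $M\ge e^{\ell^4/2}$ be the least value of $\min(A,B)$ on $\mathcal N(x)$. By Lemma 1,
$$\log(1/v)\le\max(\ell^6,C\log M)\le C\log^2M.$$
So under either belief, the steps after the first $\sqrt M$ contribute at most $C\gamma^{\sqrt M}\le\delta v/2$.

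After any common continuation, the two beliefs give predictive probabilities and rewards that agree up to a factor $1+O(m/M)$. The contributions of the first $\sqrt M$ steps therefore agree up to a factor $1+O(m/\sqrt M)=1+o(\delta)$.

b) Write $\bar v=\bar v_\alpha(y;z)$. Call $yz$ and all actions at states on the side of $z$ *far*, and call the others *near*. Take an optimal policy whose first action is near. Let $\tau\ge1$ be the number of steps before its first far action.

Consider the part of the run that starts at $\tau$. Its near steps, concatenated, form a run from $y$ of a randomized policy that uses only near actions. The randomization consists of the far data, which are independent of the near data. If there are only finitely many near steps, we continue with arbitrary near actions. Deleting the far steps moves the near rewards earlier, so it cannot lower their discounted sum.

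The same holds with near and far exchanged. The far beliefs at time $\tau$ are still those of $\alpha$. Hence, given the run up to $\tau$, the discounted far rewards have expectation at most $\gamma^\tau v$.

Now define a policy that never plays $yz$. It follows the optimal policy until $\tau$. If $\tau\le m$, it switches to the best policy that avoids $yz$. Otherwise it continues with the near steps as above. Comparing the two policies gives
$$v-\bar v\le\mathbb E\big[\gamma^\tau\mathbf 1_{\tau\le m}\big(v_{\alpha_\tau}(y)-\bar v_{\alpha_\tau}(y;z)\big)\big]+\gamma^mv.$$
By a), the right side is at most $\gamma(v-\bar v+2\delta v)+\delta v$. Thus $v-\bar v\le3\delta v/(1-\gamma)$. ∎

Call a time step a *fresh visit* to $x$ if the agent is at $x$ and $v_\alpha(x)>e^{-\ell^6}$.

**Lemma 3.** *Given any history, the probability that the optimal agent goes on to make more than $e^{\ell^7}/2$ fresh visits to $x$ is at most $\exp(-e^\ell)$.*

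*Proof.* Put $\varepsilon=e^{-\ell^6}$. Choose $J=O(\ell^6)$ so that rewards more than $J$ steps ahead are worth at most $\varepsilon/4$. Call a play *rich* if it occurs within distance $J$ of $x$ and its reward exceeds $(1-\gamma)\varepsilon/4$. By (2), every trajectory has at most $C\Delta^{J+2}\varepsilon^{-1/\nu}=e^{O(\ell^6)}$ rich plays.

The prior is correct, so the agent's value is the conditional expectation of its actual discounted reward. At a fresh visit, at least $\varepsilon/2$ of this expectation comes from rich plays. Sum this inequality over fresh visits. Each rich play has bounded reward and receives total discount weight at most $1/(1-\gamma)$. So, given any history, the expected number of remaining fresh visits is at most an integer $Q=e^{O(\ell^6)}$.

Applying Markov's inequality repeatedly, the probability of more than $2Qj$ fresh visits is at most $2^{-j}$. Take $j=\lfloor e^{\ell^7}/(4Q)\rfloor$. ∎

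### 3.3 The Balance Law

Call a state $x$ *$\ell$-good* if every action in $\mathcal N(x)$ is regular and, in the case of the optimal agent, $x$ receives at most $e^{\ell^7}/2$ fresh visits in total.

**Proposition 2.** *Let $x$ be $\ell$-good, with neighbours $y$ and $y'$. At any time when $F_{xy}\ge e^{\ell^7}$,*
$$\log F_{xy'}\ge\log F_{xy}+\frac1\nu\log\frac{S_{xy'}}{S_{xy}}-e^{-\ell}.$$

*Proof.* The idea is that the value at $x$ is never much below the value of shuttling across an adjacent edge, while each round trip across that edge contracts any excess.

*Step 1: equations on one edge.* Call a time *calm* for $\{x,y\}$ if $xy$ and $yx$ are settled and, for the optimal agent, all of $\mathcal N(x)$ is settled.

Consider a calm time. Let $zz'$ be either of these two actions, and let $p=p_{zz'}$. Its count satisfies $n\approx F_{xy}/p$. By (3), and by Lemma 2a for the optimal agent,
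$$q(zz')\approx p^{\mu+\nu}(1-p)^\mu F_{xy}^{-\nu}+\gamma p\,v(z')+\gamma(1-p)\,v(z).$$
We have $v(z)\ge q(zz')$, with equality if $zz'$ is optimal. Since $1-\gamma(1-p)\ge1-\gamma$, we can rearrange to get
$$v(z)\succeq\kappa_{zz'}F_{xy}^{-\nu}+\beta_{zz'}v(z'),$$
with $\approx$ if $zz'$ is optimal.

Put $w(z)=v(z)F_{xy}^{\nu}/S_{zz'}$ and $\theta_z=\beta_{zz'}S_{z'z}/S_{zz'}$. By (4), $0<\theta_z<1$ and $\theta_x\theta_y\le\gamma^2$. In this notation,
$$w(z)\succeq1-\theta_z+\theta_z\,w(z'),\qquad\text{with }\approx\text{ if }zz'\text{ is optimal.}\tag{7}$$
Substituting (7) into itself gives $w(z)\succeq1-\theta_x\theta_y+\theta_x\theta_y\,w(z)$. Hence
$$w(z)\succeq1,\qquad\text{with }\approx\text{ if both }xy\text{ and }yx\text{ are optimal.}\tag{8}$$

*Step 2: contraction.* Let $F\ge e^{\ell^7}$ be the present value of $F_{xy}$. Consider the last $2\lceil\sqrt F\,\rceil$ crossings of the edge, counting both directions. Throughout them $F_{xy}\approx F$.

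The times just before these crossings are calm. Indeed, both actions have already succeeded more than $F/2$ times, so they are settled. For the optimal agent, one of the earlier visits to $x$ was therefore not fresh, and Lemma 1 shows that $\mathcal N(x)$ is settled.

Let $w_j$ be the value of $w$ at the departure state just before the $j$-th of these crossings. Suppose that crossing $j\ge2$ goes from $z$ to $z'$. The action $zz'$ is optimal at that time. There are two cases.

- If $z'z$ is also optimal, then $w_j\approx1$ by (8).
- Otherwise $v(z')\approx\bar v(z';z)$, by (6) or Lemma 2b. No action on which $\bar v(z';z)$ depends has been played since just before crossing $j-1$. At that time $\bar v(z';z)\le v(z')$. Hence now $w(z')\preceq w_{j-1}$, and (7) gives $w_j\preceq1-\theta_z+\theta_zw_{j-1}$.

In both cases $\varepsilon_j=\max(w_j-1,0)$ satisfies
$$\varepsilon_j\le(1+C\delta)\,\theta_z\,\varepsilon_{j-1}+C\delta.$$
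The directions alternate and $\theta_x\theta_y\le\gamma^2$, so $\varepsilon_j\le\gamma\varepsilon_{j-2}+C\delta$. By (4) and regularity, $\varepsilon_1,\varepsilon_2\le F^C$. Since $\gamma^{\sqrt F}F^C=O(\delta)$, the last two crossings have $\varepsilon_j=O(\delta)$.

*Step 3: the adjacent edge.* One of the last two crossings departs from $x$. Just before it,
$$v(x)\preceq S_{xy}F^{-\nu}.$$
By (4) this implies $v(x)\le e^{-\ell^6}$. By Lemma 1, that time is calm for $\{x,y'\}$ as well. Applying (8) to that edge gives $v(x)\succeq S_{xy'}F_{xy'}^{-\nu}$.

Combine the two bounds. The count $F_{xy'}$ can only have grown since, and $O(\delta)\le e^{-\ell}$ for large $\ell$. ∎

For finite mazes, this determines the agent's long-run behaviour.

**Corollary 1.** *In a finite maze, almost surely $F_{xy'}/F_{xy}\to(S_{xy'}/S_{xy})^{1/\nu}$ for every state $x$ and all neighbours $y,y'$ of $x$.*

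*Proof.* By (5), Lemma 3 and the Borel–Cantelli lemma, almost surely all states are $\ell$-good for all large $\ell$. Some action is played infinitely often, so some $F_{xy}$ tends to infinity. Proposition 2 spreads this to every edge. Apply it in both directions and let $\ell\to\infty$. ∎

## 4 Localization in Large Mazes

The balance law says nothing about an agent that crosses each edge only a few times. In this section we show that occasional long runs of failures force large counts, and that these counts then spread through the whole valley behind the agent.

### 4.1 The Potential

Fix a path $x_0,\dots,x_L$ leading away from the root. Edge $i$ joins $x_{i-1}$ to $x_i$, and $F_i$ is its count. Let $\tau_j$ be the time of first arrival at $x_j$. Define
$$\xi_i=\frac1\nu\log\frac{S_{x_ix_{i-1}}}{S_{x_{i-1}x_i}},\qquad U_i=\xi_1+\dots+\xi_i,\qquad D_{ij}=\max_{i\le u\le j}U_u-U_i.$$

The $\xi_i$ are i.i.d. and symmetric, and by (4) they have finite variance. They are not constant, since $\xi_i\to\infty$ as $p_{x_{i-1}x_i}\to0$ with $p_{x_ix_{i-1}}$ fixed. Set
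$$\sigma^2=\operatorname{Var}\xi_1\in(0,\infty).$$

For information gain we have $\kappa=\beta/\gamma$. Then $S_{yx}/S_{xy}=(1+1/\beta_{xy})/(1+1/\beta_{yx})$, and so
$$\sigma^2=2\operatorname{Var}\log\big(2\gamma+(1-\gamma)/p\big).\tag{9}$$

**Lemma 4.** *Let $i,j\in\{1,\dots,L\}$, in either order, with $|i-j|\le e^\ell$. Let $I$ be the set of indices from $i$ to $j$ inclusive, and suppose $x_u$ is $\ell$-good for all $u\in I$. At any time,*
$$\log F_j+U_j\ge\max_{u\in I}U_u+2\ell^7\quad\text{implies}\quad\log F_i+U_i\ge\log F_j+U_j-\ell^4.$$

*Proof.* Define
$$\Lambda_u=\log F_u+U_u-\tfrac1\nu\log S_{x_ux_{u-1}}=\log F_u+U_{u-1}-\tfrac1\nu\log S_{x_{u-1}x_u}.$$
By (4), $\Lambda_u=\log F_u+U_u+O(\ell^3)$ on $I$. For consecutive $u,u'\in I$, Proposition 2 says that $\log F_u\ge\ell^7$ implies $\Lambda_{u'}\ge\Lambda_u-e^{-\ell}$.

Proceed by induction from $j$ to $i$. The total loss in $\Lambda$ is at most $1$. So at each index $\log F_u\ge2\ell^7-O(\ell^3)\ge\ell^7$, which allows the next step. ∎

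### 4.2 The Cost of Climbing

**Proposition 3.** *Condition on any history that ends with the first arrival at $x_0$. With probability $1-o(1)$ as $L\to\infty$, the following holds. For all $L^{1/4}\le i\le j\le L$ with $\tau_j<\infty$,*
$$\log F_i\ge D_{ij}-L^{1/4}\quad\text{at time }\tau_j.$$
*The $o(1)$ is uniform over mazes, paths and histories.*

*Proof.* We use two scales. Put
$$\ell_1=\lceil\log L\rceil,\qquad k=\ell_1^{15},\qquad \ell_2=\lceil\log k\rceil,\qquad m=\ell_2^2.$$

The actions at $x_0$ and its descendants are untried, so their data still have the prior law. By (5) and Lemma 3, with probability $1-o(1)$ every $x_u$ with $L^{1/4}\le u\le L$ is $\ell_1$-good and, for the optimal agent, also meets the bound on fresh visits at scale $\ell_2$. Call this event $\mathcal E$. On $\mathcal E$ we have $|\xi_u|\le\ell_1^4$ for these $u$.

*Step 1: traps.* For an index $s$, write $s'=s+k+m+2$. When $s'\le L$, say that there is a *trap* at $s$ if all of the following hold.

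1. $U_{s+k}=\max_{s\le u\le s+k}U_u\ge U_s+3\ell_1^7$.
2. At scale $\ell_2$, all actions on edges $s+1,\dots,s'-1$ are regular, and so are all actions in $\mathcal N(x_u)$ for $s+m+1\le u\le s+k$.
3. The first $\lceil e^{\ell_2^8}\rceil$ attempts of the action $x_{s'-1}x_{s'}$ fail.

If $k$ numbers have a positive sum, some cyclic rotation of them has its largest partial sum at the end. Since $\ell_1^7=o(\sqrt k)$, the central limit theorem then shows that condition 1 has probability at least $1/(3k)$. Condition 2 fails with probability $o(1/k)$, by (5). Condition 3 is independent of the other two, and $\mathbb E(1-p)^N\ge cN^{-a}$. A trap therefore has probability at least
$$e^{-C\ell_2^8}=L^{-o(1)}.$$

*Step 2: there is a trap near the top of every climb.* Let *cell* $u$ consist of the data on edge $u$ and on all branches that leave the path at $x_u$. The cells are independent, and a trap at $s$ depends only on cells $s+1,\dots,s'$.

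Fix $i\ge L^{1/4}$ and an integer $H\in[0,L^2]$. Reveal the cells in order and test for traps as follows. The first test is at the first $s\ge i$ with $U_s\ge U_i+H$. After a test at $s$, the next test is at the first index, from $s'$ on, at which $U$ equals its running maximum since $i$.

These indices are stopping times. So the probability that $\lceil L^{1/8}\rceil$ tests fit in the path and all fail is at most $\exp(-L^{1/9})$. By a union bound, with probability $1-o(1)$ this happens for no pair $(i,H)$. Assume from now on that this is so and that $\mathcal E$ holds.

Take $i\le j$ as in the statement. If $D_{ij}\le L^{1/4}$, the claim follows from $F_i\ge1$. Otherwise put $H=\lceil D_{ij}-L^{1/4}\rceil\le L^2$.

Each test, together with the wait for it, raises the running maximum above $U_i+H$ by at most a further $(k+m+3)\ell_1^4$. The total over $\lceil L^{1/8}\rceil$ tests is less than $L^{1/4}-1$. But $U$ reaches $U_i+H+L^{1/4}-1$ by index $j$. Hence all these tests are completed by index $j$, and one succeeds. We obtain a trap at some $s\ge i$ with
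$$s'\le j,\qquad U_s=\max_{i\le u\le s}U_u\ge U_i+H.\tag{10}$$

*Step 3: the failures force a large count.* Let $z=x_{s'-1}$. By condition 3, before $\tau_j$ the agent plays $zx_{s'}$ at a time when this action has $A=a$ and $n\ge e^{\ell_2^8}$. Put $\eta=n^{-\min(1,\nu)}$.

For the DP agent, (2) and (3) give $v_\alpha(z)\le C\eta+\gamma v_\alpha(z)$. For the optimal agent they give $v_\alpha(z)\le C\eta+\gamma v_{\alpha^-}(z)$. After any common continuation, $\alpha$ and $\alpha^-$ give predictive probabilities within $1/n$ of each other and rewards within $Cn^{-\nu}$. Coupling the two runs of a policy shows that $v_{\alpha^-}(z)\le v_\alpha(z)+C\eta$.

So $v_\alpha(z)\le C\eta$ for both agents. Apply Lemma 1 at scale $\ell_2$ to the $m+2$ actions that lead from $z$ back to $x_{s+k-1}$. It follows that from this time on
$$\log F_{s+k}\ge c\,\ell_2^8\ge2\ell_2^7.$$

*Step 4: the count spreads downhill.* Let $u_0=s+m+1$. The states $x_{u_0},\dots,x_{s+k}$ are $\ell_2$-good. By condition 1 and Lemma 4 at scale $\ell_2$, at time $\tau_j$ we have
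$$\log F_{u_0}+U_{u_0}\ge U_{s+k}\ge U_s+3\ell_1^7.$$
By (10),
$$\max_{i\le u\le u_0}U_u\le U_s+(m+1)\ell_1^4\le U_s+\ell_1^7.$$
So Lemma 4 applies again, now at scale $\ell_1$. It gives $\log F_i+U_i\ge U_s\ge U_i+H$, which is the claim. ∎

### 4.3 Results for General Mazes

Write $|z|$ for the distance of $z$ from the root.

**Theorem 1.** *Assume I and II, and fix $\gamma\in(0,1)$. For the optimal agent and for the DP agent, every state $z$ and every $T\ge2$ satisfy*
$$\mathbb P(z\text{ is visited by time }T)\le C\exp\big(-c\,|z|/\log^2T\big).$$
*If in addition the number of states with $|z|\le\rho$ is $O(\rho^d)$, then*
$$\mathbb E\,g(h_T)=O(\log^{2d+1}T).$$

*Proof.* We may take $T$ large, since a visited state has $|z|\le T$. Cut the path from the root to $z$ into blocks of $L=\lceil\log^2T\rceil$ edges. Condition on the history up to the first arrival at a block, and let $i=\lceil L^{1/4}\rceil$.

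By the central limit theorem, $U_L-U_i\ge2\log T$ with probability bounded away from zero. By Proposition 3, with conditional probability at least some $c_0>0$, the end of the block is not reached before $F_i>T$. So $z$ is visited by time $T$ with probability at most $(1-c_0)^{\lfloor|z|/L\rfloor}$.

By (1), the actions at one state contribute at most $C\log T$ to $G_T$. Summing the first bound over $z$ shows that the expected number of visited states is $O(\log^{2d}T)$. ∎

The first bound also holds in finite mazes. For large $L$, reaching a given state at distance $L$ with probability $\frac12$ takes at least $e^{c\sqrt L}$ steps.

### 4.4 Exact Results for the Corridor

**Theorem 2.** *Assume I and II, fix $\gamma\in(0,1)$, and let the maze be the corridor $\{0,1,2,\dots\}$ with root $0$. Let $R_T$ be the furthest state visited by time $T$.*

*For the optimal agent and for the DP agent, $\sigma^2R_T/\log^2T$ converges in law to the exit time of standard Brownian motion from $[-1,1]$. Moreover,*
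$$\mathbb E\,R_T\sim\frac{\log^2T}{\sigma^2},\qquad\mathbb E\,g(h_T)\sim\frac{5}{12}\,\frac{\log^3T}{\sigma^2}.$$

*Proof.* Take $x_i=i$, $L=\lceil(\log T)^{2.1}\rceil$ and $\ell=\lceil\log L\rceil$. With probability $1-o(1)$, the states $0,\dots,L$ are $\ell$-good and the conclusion of Proposition 3 holds. In Step 1 we work on this event, where $|\xi_i|\le\ell^4$ for all $i\le L$.

*Step 1: counts at hitting times.* Let $1\le i\le j\le L$. Up to time $\tau_j$ we have $F_j\le1$. Lemma 4, applied from $i$ towards $j$, therefore forces
$$\log F_i<D_{ij}+2\ell^7$$
up to that time. Each action on edge $i$ is regular, so its count satisfies
$$cF_i\le n\le e^{\ell^4}+2e^{\ell^3}(F_i+a).$$
Hence $\tau_j<\infty$. At time $\tau_j$, both actions on edge $i$ have $\log n\le D_{ij}+O(L^{1/4})$. For $i\ge L^{1/4}$, Proposition 3 gives the matching lower bound.

By (1), a regular action with count $n$ has contributed $\frac12\log n+O(\ell^4)$ to $G$. The indices $i<L^{1/4}$ affect $\max_iD_{ij}$ by $O(L^{1/4}\ell^4)$, and they affect $\sum_iD_{ij}$ by $O(L^{5/4}\ell^4)$. So, uniformly in $j\le L$,
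$$\log\tau_j=\max_{i\le j}D_{ij}+O(L^{1/3}),\qquad G_{\tau_j}=\sum_{i\le j}D_{ij}+O(L^{4/3}).\tag{11}$$
These errors are $o(\log T)$ and $o(\log^3T)$ respectively.

*Step 2: the scaling limit.* By Donsker's theorem, $s\mapsto U_{\lfloor s\sigma^{-2}\log^2T\rfloor}/\log T$ converges in law to a standard Brownian motion $W$. Put $Y_s=W_s-\min_{[0,s]}W$. Let $\zeta_y$ be the first time that $Y$ reaches $y$, and write $\zeta=\zeta_1$.

For $\eta\in(0,1)$, let $j_\pm$ be the first $j$ with $\max_{i\le j}D_{ij}\ge(1\pm\eta)\log T$. With probability tending to one, $j_+\le L$, and then (11) gives $\tau_{j_-}\le T<\tau_{j_+}$. Consequently
$$j_-\le R_T<j_+,\qquad G_{\tau_{j_-}}\le G_T\le G_{\tau_{j_+}}.$$
The rescaled $j_\pm$ converge to $\zeta_{1\pm\eta}$, jointly with the path. Almost surely $\zeta_{1\pm\eta}\to\zeta$ as $\eta\to0$. By (11),
$$\Big(\frac{\sigma^2R_T}{\log^2T},\ \frac{\sigma^2G_T}{\log^3T}\Big)\ \Rightarrow\ (\zeta,Z),\qquad Z=\int_0^\zeta\Big(\max_{[s,\zeta]}W-W_s\Big)ds.$$
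By Lévy's theorem $Y$ has the law of $|W|$. So $\zeta$ has the law of the stated exit time, and $\mathbb E\zeta=1$.

*Step 3: the means.* We have $G_T\le C(R_T+1)\log T$. By Theorem 1, both coordinates are therefore uniformly integrable, and their means converge. It remains to compute $\mathbb EZ$.

Condition on the path up to $s$, with $s<\zeta$ and $Y_s=y$. The integrand is at most $1-y$. For $0<t<1-y$, up to a null event it exceeds $t$ exactly when $W-W_s$ next hits $t$ before $t-1$. This has probability $1-t$. The conditional mean of the integrand is thus
$$\int_0^{1-y}(1-t)\,dt=\frac{1-y^2}{2}.$$
The expected occupation density of $Y$ before $\zeta$ is $2(1-y)$. Hence
$$\mathbb EZ=\int_0^1(1-y)(1-y^2)\,dy=\frac5{12}.\qquad∎$$

For information gain, (9) shows what a longer look-ahead buys. As $\gamma\to0$, $\sigma^2$ tends to $2\operatorname{Var}\log p$. This is the variance parameter of Sinai's walk [3] formed by the moves of an agent that picks actions uniformly at random. As $\gamma\to1$ with $a>2$, dominated convergence gives
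$$\sigma^2\sim\tfrac12(1-\gamma)^2\operatorname{Var}(1/p).$$
So the coefficient of $\log^3T$ grows like the square of the effective horizon, while the order $\log^3T$ never changes.

## 5 A Reward That Avoids Localization

In this section we drop Assumption II. The planner and the discount are unchanged, and only the reward is different.

**Theorem 3.** *Assume I with $a>1$ and an infinite maze, and fix $\gamma\in(0,1)$. The DP agent with reward $r=e^{-n}$ satisfies*
$$\mathbb E\,g(h_T)\ge c\sqrt{T/\log T}\qquad\text{for all }T\ge2.$$

*Proof.* Suppose that at most $M$ states are visited by time $T$. Until then, some unvisited state is always within distance $M$ of the agent, and every action has $A/n\ge a/(a+b+T)$. So the value at the agent's position is always at least $e^{-\lambda}$, where $\lambda=CM\log T$ with $C$ large.

Consider an edge that has been crossed $5\lambda$ times, counting both directions. Both of its rewards are then at most $e^{-2\lambda}$. Let $v_j$ be the value at the departure state just before its $j$-th later crossing, which goes from $z$ to $z'$, say. The Bellman equation gives
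$$v_j\le\frac{e^{-2\lambda}}{1-\gamma}+\gamma\,v(z').$$
If $z'z$ were optimal too, we would get $v_j\le e^{-2\lambda}(1-\gamma)^{-2}<e^{-\lambda}$, which is impossible. So (6) applies. As in Proposition 2, for $j\ge2$ it gives $v(z')=\bar v(z';z)\le v_{j-1}$. Iterating,
$$e^{-\lambda}\le v_j\le e^{-2\lambda}(1-\gamma)^{-2}+C\gamma^j,$$
which forces $j=O(\lambda)$. Thus every action has succeeded fewer than $K=\lceil CM\log T\rceil$ times by time $T$.

List the actions in order of first use, appending unused ones if the list is finite. Their data are i.i.d. On the event under consideration, at most $\Delta M$ actions have been used by time $T$. So $T$ is at most the number of attempts that the first $\Delta M$ listed actions need for $K$ successes each. That number has mean $\Delta MK\,\mathbb E[1/p]$.

By Markov's inequality, the event has probability at most $CM^2(\log T)/T$. For large $T$ this is at most $\frac12$ when $M=\lfloor c\sqrt{T/\log T}\rfloor$. Each new state is reached by a new action, whose first play adds $g(a,b)$ to $G_T$. This proves the bound for large $T$, and $G_T\ge g(a,b)$ covers the rest. ∎

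In infinite mazes of polynomial growth with $a>1$, a discounted agent that pursues this bonus therefore gains exponentially more information than one that pursues information optimally.

## 6 Related Work

Both agents are due to Sun et al. [1]. For connected finite environments, they show that the DP agent tries every action infinitely often, and they compare its Q-values with the optimal ones. Orseau, Lattimore and Hutter [4] prove asymptotic prediction guarantees for information-seeking agents, and Caron et al. [5] study how fast information bonuses decay. Those results do not give the rate at which a large world is discovered. Methods based on experiment design [6,7] optimize visit frequencies directly, and our results do not apply to them.

Assumption II includes bonuses of the forms used in [8,9,10]. Posterior variance is also the idealized form of the ensemble disagreement used in [11]. The guarantees in [8,9,10] compare the agent with the best behaviour from its current state over a bounded effective horizon, so they are consistent with localization.

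Several failures of intrinsic motivation are known. Ecoffet et al. [12] describe *detachment*, in which an agent loses track of the frontier, and Zhang et al. [13] analyse a related bias of count-based learning between two corridors. Koenig, Szymanski and Liu [14] construct graphs on which greedy node counting needs superpolynomial time. Viteri et al. [15] construct environments with an irreversible first choice, in which maximizers of several intrinsic objectives are dominated by other policies.

Our results differ from these in two respects. First, they hold for the exactly Bayes-optimal agent with perfect memory, at every fixed discount. Second, the environment is a typical draw from that agent's prior and has no irreversible moves.

The random potential, its valleys and the scale $\log^2T$ come from Sinai's analysis of random walk in a random environment [3]. There the potential follows from detailed balance. Our agents are not Markov chains on the maze, and Proposition 2 takes the place of detailed balance. Walks with power-law self-repulsion in a homogeneous environment were studied by Tóth [16]. The separation of a run into independent parts, used in Lemma 2, is familiar from bandit theory [17].

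## 7 Conclusion

In random tree mazes of polynomial growth, a fixed discount reduces optimal Bayesian exploration to a polylogarithmic rate of learning, even where a linear rate needs no planning. In the corridor we have determined this rate exactly. The cause is the combination of discounting with a reward that decays as a power of the count, as information gain does.

The results are asymptotic in $T$, and the proofs rely on every edge separating the maze. Environments with cycles remain open, as does the rate at which $\gamma$ must approach one to restore linear learning.
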